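# One Finite Noise-free Network that Learns and Retains Infinitely Many Space-time Patterns to any Accuracy

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper constructs a single finite network 𝒰 that learns space-time patterns by being shown them. 𝒰 is an embedding field. It obeys the equations of type (\*\*) in Grossberg [1], with positive time lags and no added terms. A pattern is any continuous input to a fixed finite grid that has intensities in [0, 1] and vanishes outside a time interval of fixed length. In the absence of noise, and with trials paced as in Section 2, 𝒰 has the following properties (Theorem 1).

a) Repeating a pattern drives the error of its reproduction uniformly to zero, at the original tempo. This holds for every pattern, whatever was learned before under the same cue or any other.

b) Infinitely many patterns can be stored. All later learning under other cues, taken together, changes a stored pattern by no more than a prescribed tolerance.

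c) Rest and recall leave the memory exactly as it was.

d) Suppose that one initial memory value is chosen at random. Then, with probability as near to 1 as desired, every member of a given infinite list of patterns is learned in one trial. The accuracy depends only on the tolerance and the pattern's modulus of continuity.

Two further results concern all finite networks that come to rest between trials on a schedule independent of the patterns.

e) On a compact class of patterns, the stimulus-response laws that such networks can acquire by repetition are exactly the pointwise limits of continuous laws (Theorem 3).

f) Any such network with property (a) learns most patterns, in the sense of category, more slowly than any given rate. It also suffers relapses, has some interference between patterns, and has unbounded variables (Theorem 4).

The convergence theorems of [1] and [2] concern spatial patterns, whose relative intensities do not vary in time. In [1] a space-time pattern is recorded by an "avalanche" as a finite sequence of spatial patterns. Each further sample and each further pattern takes new edges, so the network is chosen after the accuracy and the number of patterns. This looks unavoidable. The memory of a resting network is a point of ℝ^d that depends continuously on the inputs, and the Borsuk–Ulam theorem limits the uniform accuracy of such encodings [3]. We show that this obstacle does not prevent convergence for every pattern.

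It is known that systems of fixed size can *represent* all continuous functions. Maiorov and Pinkus [4] show this for feedforward networks, and Bournez and Pouly [5] for one polynomial differential equation, even on the whole time axis. Abadie, Hutter and Bölcskei [6] show it for discrete-time recurrent networks. In each case an outside agent computes the weights or initial data from the target.

The closest result on *learning* is Yarotsky's [7]. Given a probability law on a finite-dimensional space of targets, he constructs a two-parameter model whose gradient flow learns all but a set of small probability. He also proves that an underparameterized gradient flow cannot learn every target. The dynamics of 𝒰 are not a gradient flow. Its target class is infinite-dimensional, (a) has no exceptional set, and infinitely many targets share one memory.

Several ideas are borrowed. Coding stacks by real numbers, and using a real weight as a table, are due to Siegelmann and Sontag [8], [9]. A symbolic controller that drives real registers appears in [6]. Testing an enumeration of hypotheses goes back to Gold [10], and pointwise approximation by maps into arcs is familiar from the theory of Baire functions [11]. The main new steps are an exact calculus of pulses inside the delay equations (Section 5), a way to read and write arbitrarily fine waveforms although every cell smooths them (Section 7), and a continuous rule that gives (a), (b) and (d) together (Section 4).

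These are results of principle. The parameters of 𝒰 are exactly tuned, and its potentials and reaction times grow without bound as learning proceeds.

## 2. Network equations

A *network* is a finite system

ẋ_i(t) = −α_i x_i(t) + Σ_m [x_m(t − τ_mi) − Γ_mi]⁺ (p_mi z_mi(t) − q_mi) + I_i(t),  (1)

ż_jk(t) = [−u_jk z_jk(t) + v_jk x_k(t)] [x_j(t − τ_jk) − Γ_jk]⁺,  (2)

where [y]⁺ = max(y, 0). Here x_i is the potential of the ith cell, and z_jk is the associational strength of the edge from j to k. The constraints are those of [1].

(I) *Parameters.* All are nonnegative, all lags are positive, p_jk q_jk = 0, and v_jk > 0 only if p_jk > 0.

(II) *Initial data.* z_jk(0) > 0 exactly when p_jk > 0. We take all potentials to be zero for t ≤ 0.

(III) *Inputs.* They are bounded, nonnegative and continuous, and zero for t ≤ 0. An input line may branch to several cells.

On any interval shorter than the least lag, (1) and (2) are linear equations with known continuous coefficients. Solutions therefore exist for all time, are unique, and depend continuously on inputs and initial data over bounded intervals.

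An edge is *fixed* if u_jk = v_jk = 0, and *plastic* otherwise. In the networks that we construct, every α_i is 1, every Γ_jk is 0, and plastic edges have p_jk = u_jk = v_jk = 1.

A network is *at rest* if all potentials have been zero for as long as the greatest lag. It then stays at rest, with every z_jk constant, until an input arrives.

Fix the grid size n. Let 𝒫 be the set of continuous f: ℝ → [0, 1]^n that vanish outside [0, 1]. Other durations follow by a change of time scale. Write ‖f‖ = sup_{i,t} |f_i(t)|, and let ω(f, δ) be the modulus of continuity of f.

The network has n grid lines, two command lines, and n output cells. A *cue* is a positive integer j. A *command* is "practice j" or "recall j". It is given at time t₀ by sending a fixed pulse J(t − t₀) along one command line and γJ(t − t₀) along the other. The intensity γ ∈ (0, 1) names the command.

DEFINITION. Let h be the ordered list of the cues practiced so far, and let a command c be given at time t₀ to the resting network. The network *works in trials* if there are times T < T′, depending only on h and c, with the following properties.

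1) If c is a practice command, the grid may receive f(t − t₀ − T) for any f ∈ 𝒫. If c is a recall command, the grid receives nothing.

2) In either case, at time t₀ + T′ the inputs have ceased and the network is at rest.

The *response* on a recall trial is the function of t whose components are the values [x(t₀ + T + t)]⁺ at the output cells, extended by zero outside the trial. Output at the wrong time thus counts as error.

A *lesson* is a sequence of practice trials (j_N, f_N), N = 1, 2, …, with arbitrary rests between them. R_N(j) denotes the response that "recall j" would elicit after the Nth of these trials.

## 3. Learning by a single network

THEOREM 1. *Let n ≥ 1, and let 1 ≥ ε₁ ≥ ε₂ ≥ ⋯ be a computable sequence of positive rationals tending to zero. There is a network 𝒰, with computable parameters and eight plastic edges, whose initial data depend on a number ξ ∈ [0, 1]. For every ξ it works in trials, and for every lesson:*

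A) *if (j_N, f_N) = (j, f) for all large N, then ‖R_N(j) − f‖ → 0;*

B) *if j_N = j, and j_{N+1}, …, j_M all differ from j, then ‖R_M(j) − R_N(j)‖ ≤ ε_N;*

C) *a recall trial, inserted anywhere, returns every z_jk to its previous value.*

*Moreover,*

D) *for each lesson there is a set of values of ξ, of measure at least 1 − ε₁, for which*

‖R_N(j_N) − f_N‖ ≤ ε_N + 3ω(f_N, ε_N) *for all N.*

COROLLARY 1. *Let patterns f¹, f², … and positive tolerances η₁, η₂, … be arbitrary. For every ξ, 𝒰 can be taught these patterns in turn, each in a finite block of trials, so that f^j is recalled within η_j at all times after its block.*

*Proof:* By (A), the jth block can be continued until both the error and ε_N are below η_j/2. Then apply (B).

Theorem 1 will be derived from a theorem which says that one anatomy can carry out any learning rule of a very general kind.

Let ζ range over [0, 1]³. A *simple functional* of (ζ, f) is a maximum of finitely many minima of finitely many expressions

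c + a·ζ + ∫₀¹ φ(t)·f(t) dt,

where c and a are dyadic rational, and φ is a step function with dyadic values and breakpoints. Simple functionals are closed under sums, dyadic multiples, max and min. In particular they are closed under sat(y) = min(1, [y]⁺).

A *scheme* assigns to each list h of cues

1) a tolerance η_h > 0;

2) a continuous map G_{h,j}: [0, 1]³ → 𝒫 for each cue j;

3) if h is nonempty, three simple functionals U_{h,1}, U_{h,2}, U_{h,3} with values in [0, 1].

The scheme is *computable* if an algorithm produces these data from h and j, the map G_{h,j} being produced to any requested uniform accuracy.

THEOREM 2. *For every scheme there is a network with eight plastic edges that works in trials. Its state at rest encodes the current list h and a point ζ ∈ [0, 1]³, whose initial value is arbitrary. It has the following properties.*

A) *A practice trial with pattern f, after which the list is h, replaces ζ by a point ζ′ with*

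|ζ′_i − U_{h,i}(ζ, f)| ≤ η_h, i = 1, 2, 3.

*The error is zero if U_{h,i} contains no integrals.*

B) *"Recall j" elicits a response within η_h of G_{h,j}(ζ), and restores the state exactly.*

C) *The anatomy depends only on n. The scheme enters through one real parameter Ω, which is rational if the scheme is computable. All other constants are computable.*

Section 4 deduces Theorem 1. Sections 5–7 prove Theorem 2.

## 4. A scheme that learns every pattern

Write ζ = (λ, μ, ξ), with λ = μ = 0 initially. The number ξ never changes. The number μ codes the pattern now being practiced, and λ codes all earlier patterns. For B ≥ 0 let

clip(y, B) = max(−B, min(y, B)) = [y + B]⁺ − [y − B]⁺ − B.  (3)

**Digits.** A *template* is a polygonal pattern with dyadic values at the nodes of a uniform dyadic partition of [0, 1]. Enumerate effectively all pairs (g_k, r_k) of a template and a positive dyadic number. Choose the following data, all computably.

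1) The δ_N ≤ ε_N/8 are nonincreasing powers of ½.

2) K_N ≥ N is so large that the first K_N pairs include all those in which the template has mesh δ_N, its node values and r_k are multiples of δ_N, and r_k ≤ 3.

3) A_N averages over the intervals of a dyadic partition. The mesh is at most δ_N, and ‖g_k − A_N g_k‖ ≤ δ_N for k ≤ K_N.

4) S_N ≥ N is an integer with Σ_{k ≤ K_N} 1/(S_N r_k) ≤ 2^{−N} ε₁.

5) Q_N = 4^{K_N}/δ_N. Note that Q_N ≥ 32.

The kth digit reports a mismatch between f and g_k:

b_Nk = sat( S_N ( ‖A_N(f − g_k)‖ − (1 + ξ) r_k ) ).  (4)

This is a simple functional. On the Nth trial the scheme prescribes

μ ← Σ_{k ≤ K_N} 2 b_Nk 4^{−k} + 1/(2Q_N),  (5)

with tolerance η_h = 1/(4Q_N) ≤ δ_N. The value μ_N actually stored therefore satisfies

1/(4Q_N) ≤ μ_N − Σ_{k ≤ K_N} 2 b_Nk 4^{−k} ≤ 3/(4Q_N).  (6)

In particular, 0 ≤ μ_N ≤ 3/4.

**Decoding.** Define C_k: 𝒫 → 𝒫 by C_k y = g_k + clip(y − g_k, 2r_k). This moves each value of y to the nearest point of an interval. Hence, for σ ≥ 0,

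‖f − g_k‖ ≤ 2r_k + σ implies ‖C_k y − f‖ ≤ max(‖y − f‖, σ).  (7)

A *code point* is a number Σ_{k ≤ K_N} 2b_k 4^{−k} with every b_k ∈ {0, 1}. To define the pattern D_N at a code point, start with the zero pattern and apply the maps C_k for which b_k = 0, in *decreasing* order of k. Extend D_N to ℝ by giving it period 1 and interpolating linearly. Distinct code points are at least 4^{−K_N} apart modulo 1, so

‖D_N(y) − D_N(y′)‖ ≤ 4^{K_N} |y − y′|.  (8)

**Storage.** For a positive integer L and 0 ≤ y ≤ L, let

⌊y⌋_N = Σ_{l=1}^{L} sat(1 + 2^{N+1}(y − l)).

Then y − 1 ≤ ⌊y⌋_N ≤ y. Also ⌊y⌋_N is the integer part of y whenever the fractional part of y is at most 1 − 2^{−N−1}.

Divide h = (j₁, …, j_N) into maximal *runs* of equal cues, ending at trials N₁ < ⋯ < N_ρ = N. Put L₁ = 1 and L_{i+1} = L_i Q_{N_i}, and define the simple functional

w_h(ζ) = sat( (⌊L_ρ λ⌋_N + μ)/L_ρ ).  (9)

Thus μ is written into the low-order digits of λ.

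On the first trial of each run after the first, the scheme prescribes λ ← w_{h′}(ζ), where h′ and ζ are the list and the memory before that trial. On all other trials λ is kept. These operations involve no integrals and so are exact. Finally, if the last run of cue j is the ith, let

G_{h,j}(ζ) = D_{N_i}(L_i w_h(ζ)).  (10)

Let G_{h,j} = 0 if j has not occurred, and take tolerance 1 for the empty list. This scheme is computable. Let 𝒰 be the network that Theorem 2 provides for it.

*Proof of Theorem 1:* (C) is part of Theorem 2. Let w_N be the value of (9) after trial N. During the first run, w_N = μ_N ≤ 3/4. During run ρ ≥ 2 we have λ = w_{N_{ρ−1}}, and

|w_N − w_{N_{ρ−1}}| ≤ 1/L_ρ.  (11)

This bound holds even before sat is applied. Since 3/4 + Σ_{i ≥ 2} 1/L_i < 1, the sat in (9) never acts.

To prove (B), let M > N, so that N ends a run, say the ith. By (11),

|w_M − w_N| ≤ Σ_{l > i} 1/L_l ≤ 2/(L_i Q_N).

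By (8), the pattern (10) changes by at most 2δ_N. The two responses have errors at most δ_N and δ_M, so ‖R_M(j) − R_N(j)‖ ≤ 4δ_N ≤ ε_N.

For (A) and (D), observe that whenever ⌊L_ρ λ⌋_N is an integer, periodicity gives G_{h,j_N} = D_N(μ_N). Then (6), (8) and the response tolerance give

‖ R_N(j_N) − D_N( Σ_{k ≤ K_N} 2 b_Nk 4^{−k} ) ‖ ≤ 2δ_N.  (12)

In case (A) there is a last run, during which L_ρ λ is constant. Hence ⌊L_ρ λ⌋_N is an integer for all large N, and (12) applies. Let b_k = 0 if ‖f − g_k‖ ≤ (1 + ξ)r_k, and b_k = 1 otherwise. The numbers ‖A_N(f − g_k)‖ never exceed ‖f − g_k‖, and they converge to it. Thus for each k we have b_Nk = b_k for all large N, even in the case of equality.

Templates are dense in 𝒫, so we can fix m with b_m = 0 and r_m arbitrarily small. Consider a code point whose first m digits are b₁, …, b_m. After C_m is applied, the pattern being decoded is within 4r_m of f. By (7) with σ = 0, the remaining maps keep it there.

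The code points with this prefix are consecutive, so ‖D_N − f‖ ≤ 4r_m on their convex hull. For large N the argument of D_N in (12) lies in this hull, whatever values in [0, 1] the later digits have. Hence lim sup ‖R_N(j) − f‖ ≤ 4r_m, which proves (A).

To prove (D), fix the lesson. By (4), the set of ξ for which 0 < b_Nk < 1 has measure at most 1/(S_N r_k). Outside a set of measure at most ε₁, every digit on every trial is therefore 0 or 1. Fix such a ξ.

We claim that ⌊L_ρ λ⌋_N is always an integer. This holds in the first run, where λ = 0. If it holds in run ρ, then L_{ρ+1} w_{N_ρ} is an integer plus Q_{N_ρ} μ_{N_ρ}. By (6), its fractional part lies in [1/4, 3/4]. The claim follows for run ρ + 1, and (12) holds for all N.

Write f = f_N, δ = δ_N, and ω = ω(f, δ). If b_Nk = 0, then

‖f − g_k‖ ≤ ‖A_N(f − g_k)‖ + ‖f − A_N f‖ + ‖g_k − A_N g_k‖ ≤ 2r_k + ω + δ.

Interpolating f with mesh δ and rounding down gives an m ≤ K_N with ‖f − g_m‖ ≤ r_m ≤ ω + 2δ. For this m we have b_Nm = 0, and the error after C_m is at most 3r_m. By (7) with σ = ω + δ, the decoded pattern is within 3ω + 6δ of f. By (12), the response is within 3ω + 8δ. This proves (D), and Theorem 1 is reduced to Theorem 2.

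## 5. Filters, regenerators, gates, and meters

We temporarily allow several edges between the same two cells. They are removed at the end of Section 7. Fixed excitatory edges have z ≡ 1.

A *signal* is a finite real linear combination of functions [x_m(t − τ)]⁺ with τ ≥ 0. Fixed edges can add any signal, after any positive delay, to the right side of (1). Positive terms use excitatory edges and negative terms use inhibitory edges.

LEMMA 1. *Let s be a signal, and let k be piecewise polynomial with compact support in (0, ∞). Finitely many cells with fixed edges can be added so that one of them has potential (e^{−t}k) ∗ s, and each of the others has a potential of the same form. Finite sums of such potentials can be obtained in the same way.*

*Proof:* Let k have jumps c_l at t_l, and piecewise derivative k′. The desired potential y satisfies

ẏ + y = Σ_l c_l e^{−t_l} s(t − t_l) + (e^{−t}k′) ∗ s.

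Edges supply the first sum. For small θ > 0, the last term is e^{−θ} y₁(t − θ), where y₁ = (e^{−t}k′(· + θ)) ∗ s. By induction on the degree, there are cells with potentials y₁ and −y₁. Thus y₁ = [y₁]⁺ − [−y₁]⁺ is a signal, and edges supply this term too. For a sum, lead all the edges to one cell. This completes the proof.

Measure time from the command. The lth *slot* is the interval 20l + [−10, 10]. A function *shows* y in that slot if its value at time 20l + t is e^{−t}y(t).

Let k be piecewise polynomial with support in [−5, 5], and apply Lemma 1 to e^{20}k(t − 20). If s shows y in one slot, the new cell shows k ∗ y on [−5, 5] in the next slot. If everything that s shows is supported in [−2, 2], this holds throughout the slot. We call this cell a *filter* with kernel k.

The operation [·]⁺ commutes with the factor e^{−t}, and signals can be delayed by whole slots. We may therefore calculate with the functions shown, assuming that signals to be combined have been brought into the same slot.

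Let

χ(t) = 4[1 − 4|t|]⁺,

which has integral 1. A signal *carries the number* a if it shows aχ. For an interval W = [t₁, t₂] of length at least 1, let

B_W = χ ∗ 1_{[t₁ + 1/4, t₂ − 1/4]}.

This function is zero outside W and positive inside W. It equals 1 on [t₁ + ½, t₂ − ½], and the shape of its two flanks does not depend on W. A filter turns the number M into MB_W.

LEMMA 2. *The following devices can be built with fixed edges. In (b) and (c), y is a sum of filtered signals and M ≥ 0 is a number.*

a) *A regenerator. If its input shows an even function s of one sign, supported in [−2, 2], then its output carries |∫s|.*

b) *A gate, whose output shows clip(y, MB_W).*

c) *A meter. If y equals a constant c on [−2, 2], its output carries clip(c, M). If M = 0, its output is zero for every y.*

*Proof:* (a) Let k₀ = 1_{[−5,5]}, E = k₀ ∗ s, and F = (4t k₀) ∗ s. Three filters give the signal

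4( [F + E]⁺ − 2[F]⁺ + [F − E]⁺ ) = 4[ |E| − |F| ]⁺.  (13)

Put c = ∫s. For |t| ≤ 3 we have E = c and, since s is even, F = 4ct. For |t| ≥ 3, every r in the support of s has t − r of one sign and |t − r| ≥ 1. Since s has one sign, |F| ≥ 4|E| there. Hence (13) equals |c|χ everywhere.

(b) Use (3), with cells showing y + MB_W, y − MB_W, and MB_W.

(c) Put B₁ = B_{[−1,1]} and B₂ = B_{[−2,2]}. The signal

[y − MB₁]⁺ − [y − MB₂]⁺

is zero outside [−2, 2], and is identically zero if M = 0. If y = c on [−2, 2], it equals min([c]⁺, MB₂) − min([c]⁺, MB₁). This function is even and nonnegative. The flanks contribute equally to the integrals of its two terms, and the plateaus differ in length by 2. Its integral is therefore 2 min([c]⁺, M). Regenerate it, do the same with −y, and take half the difference. This completes the proof.

By (a), the number a can be turned into |a|, and hence into [a]⁺. *Every map composed of linear maps and [·]⁺ can therefore be applied to numbers exactly, in a fixed number of slots, however large the numbers are.*

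Commands are converted to numbers as follows. Take J(t) = e^{−t}χ(t). A cell that receives γJ shows γ∫_{−∞}^t χ in slot 0, and then decays freely. Filter its output with the kernel 1_{[−1,0]} − 1_{[0,1]}, which is the derivative of Λ(t) = [1 − |t|]⁺. Free decay contributes nothing, so the filter shows γΛ ∗ χ in slot 1. Its positive part is fed to a regenerator, which carries γ in slot 2.

Return this signal to the command cell in slot 3, with weight −e^{−60}. The cell's potential then falls to exactly zero. This fall makes the filter nonpositive, so the regenerator does not respond again. Thus the two command lines deliver the numbers 1 and γ once, and leave no trace.

## 6. A programmable network

The network operates in *cycles*, each of a fixed number of slots. It contains the following parts.

1) *Scalar registers*, finitely many. Each carries a number in the first slot of a cycle. One of them receives the number 1 from the command and keeps it.

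2) *Wave registers* Y₁, …, Y_n, Z, Z′. Each shows a function supported in [−1, 1] in that slot.

3) n *grid cells*, which receive the grid lines, and n *output cells*.

4) Four *memory cells*, each with one plastic edge leading to it. At rest, the strengths of these edges are 1 + ζ₁, 1 + ζ₂, 1 + ζ₃, and 1 plus a dyadic code for h in [0, 1).

5) A *controller*. In each cycle it names one instruction X from a finite list. It does so by supplying a number M_X > 0, the *amplitude*, while M_{X′} = 0 for the other instructions X′.

The *level* of a grid or memory cell is the constant that it shows in the first slot of a cycle, when it is receiving nothing.

For odd m ≥ 1, let ψ_m(t) = cos(mπt/2). These functions and the functions sin(mπt/2) form an orthonormal basis of L²[−1, 1]. Let Π_m be the projection on the two functions of index m, and let

H = Σ_{m odd} m^{−2} Π_m.

For p = 1, 2, H^p y is the restriction to [−1, 1] of k_p ∗ y, where

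k_p(t) = Σ_{m odd} m^{−2p} cos(mπt/2), |t| ≤ 2,

and k_p is zero elsewhere. On [−2, 2] we have k₁ = (π²/8)(1 − |t|) and k₂″ = −(π²/4)k₁. Both kernels are thus piecewise polynomial.

The instructions are the following. A scalar register that is not assigned keeps its value. *A wave register Y that is not assigned is replaced by HY.*

i) *Arithmetic.* Apply one of finitely many linear maps to the scalar registers, or replace one register a by [a]⁺. The maps include the identity ("idle"), clearing, copying, adding, negating, halving, and the maps used in Lemma 3.

ii) *Wave operations.* For distinct wave registers Y, Y′ and a scalar register a,

Y ← 0, Y ← H(Y + Y′), Y ← H(Y − HY′), Z ← a·1_{[−1,1]}, a ← ∫Z.

iii) *Cell operations.* Add a to the next level of a grid or memory cell; or copy the positive part of such a level into a; or send one standard pulse along a plastic edge.

iv) *Listen.* The pattern f arrives during the part [0, 1] of the first slot, and each Y_i receives

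f̂_i(t) = ∫₀¹ [t − r]⁺ e^r f_i(r) dr, |t| ≤ 1.

v) *Perform.* The ith output cell shows 1_{[0,2]} ∗ s_i, where s_i is the restriction of HY_i to [0, 1].

A *word* is a finite sequence of instructions. Its *ideal execution* is the one just described. The network implements the instructions as follows.

Each scalar result of X is passed through clip(·, M_X), and the results are summed over X. At the end of the cycle, the positive and negative parts of each scalar register are regenerated.

Each wave result of X is obtained from filters and passed through a gate with amplitude M_X and W = [−1, 1]. These results are also summed over X. For "perform" the gate has W = [0, 1]. The constant function a is obtained by filtering the number a with 1_{[−2,2]}.

The number ∫Z is obtained by filtering Z with 1_{[−5,5]} and applying a meter with amplitude M_X. A level is obtained in the same way, with the kernel 1_{[−1/2,1/2]}. A number is added to a level by leading its signal, with a suitable fixed weight, directly to the cell. The standard pulse is the output of a filter that shows B_{[−1,1]} when given the number 1. Additions and pulses occur after the first slot and within the cycle.

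A grid cell that starts from zero and receives f_i shows ∫₀^t e^r f_i(r) dr. Filtering this with 1_{[0,2]} gives f̂_i on [−1, 1], as "listen" requires.

Instructions that are not named contribute exactly zero. The functions described slot by slot thus satisfy (1) and (2), and by uniqueness they are the solution. If no instruction is named, all registers become zero.

LEMMA 3. *Let a memory cell have level zero and strength z > 0. There are fixed words whose ideal execution copies z into a scalar register, replaces it either by itself or by a positive number z′ held in another register, and leaves the level zero. There is also a fixed word that returns the grid cells to zero after "listen".*

*Proof:* During a standard pulse s, the memory cell obeys

ẋ = −x + sz, ż = s(x − z).

This system is linear, and its off-diagonal coefficients are nonnegative and are positive on an interval. A cycle containing a pulse therefore multiplies the vector (level, strength) by a fixed matrix (m_ij) with positive entries.

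One pulse takes (0, z) to (m₁₂z, m₂₂z). Measuring the level gives z. From then on, the level and the strength are known linear functions of z and z′, where z′ = z if the old value is to be restored. Add the number that makes the level (z′ − m₂₂²z)/m₂₁. A second pulse now makes the strength z′. Finally, add the number that cancels the level.

A grid cell has a nonnegative level after "listen". This level is measured and cancelled in the same way.

Only finitely many linear maps are used. Their coefficients are computable and depend on the length of a cycle, which does not depend on their values. This completes the proof.

LEMMA 4. *Let a word be assigned to each pair (h, c) of a list and a command. There is a controller that responds to c by naming a fixed word that reads h, then some idle instructions, then the word assigned to (h, c), and then nothing. The amplitude in cycle ν is M₀2^ν, for a constant M₀. The timing depends only on (h, c). The assignment enters through one number Ω, which is rational if the assignment is computable.*

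*Proof:* We adapt the coding of [8], [9]. Use a finite automaton with several stacks over an alphabet of size A, a power of 2. Code a stack by the number whose digits in base 2A are its symbols, written as odd digits, top first. The empty stack has code 0. Stacks with different top symbols have codes in disjoint closed intervals that avoid 0. On each interval, pushing and popping are affine.

One stack starts with the code γ of the command. Another receives the code of h, read by Lemma 3, in a fixed cycle ν₀. A third starts with Ω, which codes a program, possibly followed by an infinite table. The automaton is a universal machine. It runs the program, naming "idle" meanwhile, until the assigned word is on a stack. It then pops and names one instruction per cycle. For a computable assignment no table is needed, and Ω is rational.

Code the automaton's state as a number too. On each of finitely many disjoint compact boxes, the next configuration and the indicators of the instructions are affine functions of the configuration and the value received. Each coordinate of the step can therefore be written as

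Σ_B clip(F_B, Cβ_B).

Here F_B is the affine function for the box B, and C is a large constant. The function β_B ≥ 0 is built from affine maps and [·]⁺, and equals 1 on B and 0 on the other boxes.

Adjoin a coordinate equal to 1, and replace all constant terms by multiples of it. The step is now composed of linear maps and [·]⁺, so Section 5 realizes it exactly. It is also positively homogeneous.

Start with M₀ times the initial configuration, which is linear in the two command numbers. Double the configuration at each step, and enter the code of h with weight M₀2^{ν₀}. In cycle ν, the configuration and the indicators are then multiplied by M₀2^ν. Choose M₀ larger than all the numbers that occur while h is being read, so that this reading is exact.

The halting step sets every coordinate to zero, including the adjoined one. Homogeneity keeps the controller silent thereafter, which completes the proof.

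LEMMA 5. *Fix an assigned word, and precede it by many idle instructions. As their number tends to infinity, the actual execution tends to the ideal one, uniformly in (ζ, f), with waves compared in L². When their number is large, every arithmetic and cell operation acts exactly on its actual operands.*

*Proof:* The initial idle instructions change nothing, because the levels and the wave registers are zero. They make the amplitudes during the word as large as desired.

Since |clip(y, B)| ≤ |y|, every number being clipped, and every y presented to an active gate or meter, is bounded by a constant C that depends only on the word. For amplitudes M ≥ C, the scalar clips and the meters are exact. The error of a gate satisfies

∫_W |clip(y, MB_W) − y|² ≤ C² meas{t ∈ W: MB_W(t) < C},

which tends to zero as M → ∞. Each of the finitely many ideal instructions is Lipschitz in the scalars and in the L² norms of the waves. This proves the lemma.

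## 7. Listening and performing

A wave cannot be held unchanged while the controller computes, since each cycle divides its mth harmonic by m². However, the loss is known in advance, and scalar arithmetic can compensate for it one harmonic at a time. Lemmas 6–8 concern ideal executions.

LEMMA 6. *Let m be odd. For every large ν there is a word of length ν that acts on each Y_i as H^ν, keeps the scalar registers, and acts on Z as*

t_{mν}(Π_m + E_{mν}),

*where t_{mν} > 0 and the operator norm of E_{mν} tends to zero as ν → ∞.*

*Proof:* After Z′ ← 0 and Z′ ← H(Z′ + Z), both Z and Z′ equal V = H²Z₀, where Z₀ is the initial wave. After i repetitions of Z ← H(Z − HZ′), induction gives

Z = H^i(1 − iH)V, Z′ = H^i V.

Do this with i = l² for each odd l < m, and then idle. The resulting action on Z is H^ν P_m(H), where

P_m(y) = ∏_{l < m, l odd} (1 − l²y).

This operator annihilates the harmonics below m. It multiplies harmonic m by t_{mν} = m^{−2ν} P_m(m^{−2}) > 0. It multiplies each higher harmonic by a positive number no greater than (m + 2)^{−2ν}. Hence the norm of E_{mν} is at most (m/(m + 2))^{2ν}/P_m(m^{−2}), which completes the proof.

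Put β_m = ∫_{−1}^1 ψ_m = 4 sin(mπ/2)/(mπ). Then β_m ≠ 0, and

Π_m 1 = β_m ψ_m, ∫Π_m y = β_m⟨y, ψ_m⟩.  (14)

A register can be multiplied by any dyadic constant by adding, negating and halving. A simple functional can be evaluated with a number of registers that does not depend on the functional, by keeping a running sum, a running minimum and a running maximum. Thus simple functionals without integrals can be evaluated exactly.

LEMMA 7. *Suppose that the scalar registers hold ζ, and that Y_i = H^κ f̂_i for a known κ. For any simple functional U and η > 0, there is a word that computes U(ζ, f) within η for all ζ and f. It acts on each Y_i as a power of H.*

*Proof:* Execute Z ← 0 and Z ← H(Z + Y_i), then the word of Lemma 6, and then a ← ∫Z. By (14),

a = t_{mν}( β_m m^{−2κ−4}⟨f̂_i, ψ_m⟩ + o(1) )

as ν → ∞, uniformly in f. Choose ν large, and multiply by a dyadic approximation to the reciprocal of t_{mν} β_m m^{−2κ−4}. This gives ⟨f̂_i, ψ_m⟩ to any accuracy. Afterwards the hypothesis holds with a larger known κ, so the procedure can be repeated any finite number of times.

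Now ⟨f̂_i, ψ_m⟩ = ∫₀¹ f_i φ_m, where

φ_m(r) = e^r ∫_r^1 (t − r) ψ_m(t) dt.

The φ_m span a dense subspace of L²[0, 1]. Indeed, let g be orthogonal to all of them. Then ĝ, which vanishes on [−1, 0], is orthogonal to all ψ_m. These form an orthogonal basis of L²[0, 1], so ĝ = 0. Differentiating twice gives g = 0.

Every integral in U can therefore be computed within η, uniformly in f, each time it is needed. Maxima and minima do not increase the error. This completes the proof.

LEMMA 8. *Suppose that the scalar registers hold ζ, and that every Y_i is zero. For any continuous G: [0, 1]³ → 𝒫 and η > 0, there is a word, ending in "perform", whose response is within η of G(ζ) for all ζ.*

*Proof:* Use a partition of unity to approximate G(ζ), within η/2, by a convex combination g of finitely many templates, with coefficients continuous in ζ. Let g̃_i(t) = e^t g_i(t).

If s_i = g̃_i′, the output cell shows g̃_i(t) − g̃_i(t − 2). The positive part of its potential is then exactly g_i(t). An error in s_i changes the response, at every time, by at most its norm in L¹[0, 1]. It thus suffices to approximate g̃_i′ in L²[0, 1], uniformly in ζ.

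The ψ_m are complete in L²[0, 1], and simple functionals of ζ are dense in C([0, 1]³). It therefore suffices to make the final HY_i approximate a given finite sum of terms V(ζ)ψ_m, with each V simple.

Build the word backwards, beginning with "perform" and prefixing one block for each term. Suppose that the part already built has κ instructions, so that it passes earlier contents of Y_i to the output gate through H^κ. The new block

1) computes a = cV(ζ), for a dyadic constant c;

2) executes Z ← a·1_{[−1,1]};

3) executes the word of Lemma 6;

4) executes Y_i ← H(Y_i + Z).

By (14), its contribution to the final HY_i is

cV(ζ) t_{mν}( β_m m^{−2κ−2} ψ_m + o(1) ),

where o(1) is taken in L² as ν → ∞. Choose ν, and then c, so that this is as close as desired to V(ζ)ψ_m.

The choice is not circular. The time spent multiplying by c comes before the wave is created, so it affects only the blocks still to be prefixed. Each block overwrites Z, clears Z′ before using it, and acts on the earlier contents of every Y_i as a power of H. The contributions therefore add, and the lemma is proved.

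*Proof of Theorem 2:* For a practice command, assign the word that reads ζ by Lemma 3, listens, and clears the grid cells. It then evaluates the three functionals, exactly where there are no integrals and by Lemma 7 otherwise. It applies sat to the results, and writes them and the code of the new list by Lemma 3.

For a recall command, assign the word that reads and restores ζ, followed by the word of Lemma 8.

In both cases take the ideal error to be at most half the tolerance. Then prefix enough idle instructions for Lemma 5 to cover the other half and to make the arithmetic and cell operations exact. This proves (A) and (B).

When the controller halts, the command, grid and memory cells have potential exactly zero, and the registers vanish. Every other cell is a filter with compactly supported kernel, and every remaining loop passes through a register or the controller. The network therefore comes to rest after a bounded further time. By Lemma 4, all times depend only on (h, c), so the network works in trials.

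Each choice in Lemmas 5–8 is made either from an explicit estimate or by searching for a finite approximation whose error can be computed. The words are therefore computable if the scheme is. Together with Lemma 4, this gives (C).

It remains to remove multiple edges. Suppose that cell j sends at most l edges to any one cell. Replace it by l copies with the same inputs and initial data. Replace the ith edge from j to k by edges from the ith copy of j to every copy of k. By uniqueness, all copies of a cell have its original potential. Each ordered pair of cells now has at most one edge, so (I) holds.

A memory cell projects only to the filters of its meter. Their kernel 1_{[−1/2,1/2]} has two jumps and so uses two edges. Each of the four memory cells therefore needs two copies, and there are eight plastic edges. The proofs of Theorems 2 and 1 are complete.

## 8. Which responses can a finite network acquire?

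A network might be required to learn some transform Φ(f) of what it is shown, such as f played backwards. The limits of such learning can be described exactly.

THEOREM 3. *Let 𝒦 ⊂ 𝒫 be compact, and let Φ: 𝒦 → 𝒫. The following are equivalent.*

A) *Some network with real parameters that works in trials has ‖R_N(1) − Φ(f)‖ → 0 for every f ∈ 𝒦, under the lesson that repeats (1, f).*

B) *Φ is the pointwise limit of continuous maps Φ_N: 𝒦 → C([0, 1], ℝ^n).*

*For every such Φ, the anatomy of Theorem 2 suffices.*

*Proof:* (A) implies (B), because R_N(1) depends continuously on f.

Assume (B). Enumerate all triples (g_k, r_k, ν_k) of a template, a positive dyadic number and a positive integer. Define the closed sets

F_k = {f ∈ 𝒦: ‖Φ_N(f) − g_k‖ ≤ r_k for all N ≥ ν_k}.

If f ∈ F_k, then ‖Φ(f) − g_k‖ ≤ r_k. Every f ∈ 𝒦 lies in sets F_k with arbitrarily small r_k.

The closure in C(𝒦) of the simple functionals of f is a vector lattice that contains the constants and separates points. By the lattice form of the Stone–Weierstrass theorem, it is all of C(𝒦). Choose a simple V_Nk within 1/N of min(1, dist(f, F_k)), which is read as 1 if F_k is empty. Put

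b_Nk = sat(N V_Nk − 1).

Then b_Nk = 0 on F_k, and at each point outside F_k we have b_Nk = 1 for all large N.

Use these digits in place of (4), with K_N = N and δ_N = 2^{−N−3}. The proof of Theorem 1(A) used only that each digit is eventually constant, that a limiting digit 0 places the target within 2r_k of g_k, and that such digits occur with arbitrarily small r_k. These facts hold for the target Φ(f), so (A) follows.

Thus on compact classes, four stored numbers achieve in the limit whatever any continuous learner can achieve with unlimited memory.

## 9. Slow learning, relapse, and interference

Theorem 1 gives no rate in (A) and allows some interference in (B), and 𝒰 has unbounded potentials. None of these features can be removed.

THEOREM 4. *Let a network with d plastic edges and fixed initial data work in trials and have property (A) of Theorem 1. Let e_N(f) = ‖R_N(1) − f‖ under the lesson that repeats (1, f). Then:*

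A) *for any positive sequence a_N → 0, the patterns with e_N(f) = O(a_N) form a meager subset of 𝒫;*

B) *for every η > 0, there are a pattern f and trials N < M with e_N(f) < η and e_M(f) ≥ ½;*

C) *in some lesson with at most d + 1 cues, practicing one cue changes the response to an earlier cue;*

D) *if f is not Lipschitz, the variables of the network on the recall trials that give R_N(1) have no bound independent of N.*

Parts (A) and (B) adapt the antipodal arguments of [3] and [7]. An information-theoretic analog of (C), for memories of bounded capacity, is stated in [12]. No bound on capacity is assumed here.

*Proof:* For a fixed list of cues, the resting state is a point of ℝ^d that depends continuously on the patterns, and the responses depend continuously on this state. We use the Borsuk–Ulam theorem in the following form: a continuous map from the boundary of a (d + 1)-dimensional box to ℝ^d takes the same value at two antipodal points. Such points lie on opposite faces.

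Let g₁, …, g_{d+1} be patterns of norm 1 with disjoint supports in time, all in the first channel. For θ ∈ [0, 1]^{d+1}, let f_θ = Σ θ_i g_i. Patterns on opposite faces are at distance 1. Two patterns with the same state give the same response. Hence, for every f₀ ∈ 𝒫, every s ∈ (0, 1], and every N,

max_θ e_N((1 − s)f₀ + s f_θ) ≥ s/2.  (15)

For each integer C, the set {f: e_N(f) ≤ Ca_N for all N} is closed. By (15), it contains no ball of 𝒫. This proves (A).

The open sets {θ: e_N(f_θ) < η} cover the cube. By compactness, those with N < M cover it, for some M. Applying (15) at trial M with s = 1 proves (B).

For (C), let g = g₁. For j = 1, …, d + 1 in turn, practice θ_j g under cue j in a block of trials. Let r_j(θ₁, …, θ_j) be the first component of the response to cue j after its block, evaluated at a time when g equals 1.

Choose the block lengths and numbers θ*_j successively. Given θ*₁, …, θ*_{j−1}, property (A) lets us make the jth block so long that r_j(θ*₁, …, θ*_{j−1}, ·) has different values at 0 and 1. Let θ*_j be a point in no neighborhood of which this function is constant.

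Next choose intervals W_{d+1}, …, W₁, in that order. Choose W_j so that r_j(θ*₁, …, θ*_{j−1}, ·) has different values at its two ends. By continuity, the two sets of end values stay disjoint as (θ₁, …, θ_{j−1}) ranges over a neighborhood of (θ*₁, …, θ*_{j−1}). Place the remaining intervals inside this neighborhood, as the choice of the θ*_i permits.

On the box W₁ × ⋯ × W_{d+1}, each r_j now takes disjoint sets of values on the jth pair of opposite faces. If (C) failed, every r_j would be a function of the final state. No two antipodal boundary points could then have the same final state, contrary to the Borsuk–Ulam theorem.

Finally, a common bound on the variables would, by (1), give the responses a common Lipschitz constant. Their limit f would then be Lipschitz. This proves (D).

Part (B) contrasts with the learning of spatial patterns in [1], Theorem 1, where each relative strength reverses direction at most once. A finite resting network can learn all space-time patterns only if it sometimes loses what it had nearly mastered.

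## 10. Physiological analogies?

The avalanches of [1] pay for complexity with anatomy: a more detailed pattern takes more axon collaterals. 𝒰 pays with time, amplitude and precision. Its plastic edges obey the local law (2), but fixed circuitry decides what they sample, and the interval between a cue and its pattern must follow the network's schedule. We do not propose 𝒰 as a model of nervous tissue, and we claim no tolerance to noise.

The results do bear on what can be inferred from the equations. Finiteness of the network, continuity, positive lags, decay of potentials and locality of the learning law together imply no bound on the number of patterns retained or on their eventual accuracy. Any such bound must use a further hypothesis, such as noise, saturation, a deadline, or a restricted anatomy. Some interference between memories, on the other hand, occurs in every finite network that works in trials and learns all patterns, even with perfect precision.
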